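# A Short Proof of the Berry–Esséen Bound for $L_2^2$ Divergence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Berry–Esséen bound of Krishnamurthy, Kandasamy, Póczos and Wasserman for the studentized kernel estimator of the $L_2^2$ divergence. The only limit theorem we use is the classical one for i.i.d. sums. For densities of Sobolev smoothness $\beta>d/4$ we obtain the rate $n^{(d-4\beta)/(8\beta+2d)}$, with no additional term for estimating the variance, and we show that the exponent is sharp. The original statement, made for a bounded variation class, needs a correction. It is trivial for $\beta\le d/4$, we prove it as printed for $\beta>\kappa_1d$ with $\kappa_1=(7+\sqrt{129})/8$, and we give a counterexample for every remaining $\beta$.

## 1 Introduction

The $L_2^2$ divergence between two densities on $\mathbb R^d$ can be estimated by averaging a kernel over pairs of observations. A confidence interval built from this estimate is only as accurate as the normal approximation behind it. Let $\Delta_n$ be the Kolmogorov distance between the studentized estimator and $\mathcal N(0,1)$. The main theorem of Krishnamurthy et al. [10] asserts that, for densities with $\beta$ integrable derivatives,

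$$
\Delta_n\le c_\star\Big(n^{\frac{d-4\beta}{8\beta+d}}+n^{\frac{-\beta/2}{2\beta+d}}\Big). \tag{1}
$$

Their proof rests on a Berry–Esséen theorem for multi-sample $U$-statistics, which in turn rests on Stein's method. We give a direct argument and establish the following.

1. We bound $\Delta_n$ for densities in a Sobolev class, without assuming that they are bounded (Theorem 1).
2. We deduce (1) for every pair $(\beta,d)$ for which it is true. We do this both for the class used in [10] and for the Sobolev class mentioned there as an alternative (Corollary 2).
3. We show that our exponent is sharp and that (1) is false for the other pairs (Theorem 3).

The simplification comes from the data splitting already present in the estimator. The estimator is a sum of two independent statistics, each of them an i.i.d. sum plus a small remainder. When we condition on one statistic, the i.i.d. sum in the other is still nearly Gaussian, so it rarely falls in a short interval. A first moment bound on each remainder is therefore enough.

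Section 2 reviews earlier work and Section 3 defines the estimator. The results are stated in Section 4, and Section 5 contains the complete proofs of the upper bounds. Section 6 concludes, and the counterexample is in the appendix.

## 2 Related Work

The estimator goes back to Anderson, Hall and Titterington [1]. Giné and Nickl [6] analyze its one-sample version for bounded Sobolev densities on the line. Our Fourier bound on the bias and our choice of linear term follow theirs. Krishnamurthy et al. [10] study the split two-sample estimator with an independent variance estimate, and we keep their device of conditioning on that estimate. We do not revisit their minimax lower bound or their squared error rate for $\beta\le d/4$.

The normal approximation used in [10] is Theorem 10.4 of [4], which comes from the randomized concentration inequality of Chen and Shao [5]. Jing et al. [8] obtain finer bounds for symmetric statistics by Fourier methods. We need neither.

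The principle behind our Lemma 4 is not new. Mattner [12] bounds the Kolmogorov distance between two convolutions by the $L_1$ distances between the distribution functions of their factors. The closest argument is that of Liu et al. [11, Section 3.1] for degenerate $U$-statistics. They partition the sample, split the Hoeffding remainder into pieces that each omit a block, and apply a union bound. Related block arguments appear in Jirak [9], and Chang and Kuchibhotla [3] use a conditional perturbation bound for cross-fitted estimators. In our setting the independent pieces are already given, so neither a partition nor a Hoeffding decomposition is needed.

We also shorten the rest of the argument in [10]. Linearizing at the true densities removes their intermediate, bandwidth-dependent variance. One Hölder estimate replaces their four separate bounds for the variance estimator. Concavity of the normal distribution function on $[0,\infty)$ replaces their truncation step, which is the source of the halved exponent in the second term of (1).

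## 3 The Estimator

Let $p,q$ be Lebesgue densities on $\mathbb R^d$ and let $D=\int(p-q)^2$. For $n\ge2$, take independent observations $X_1,\dots,X_{3n}\sim p$ and $Y_1,\dots,Y_{3n}\sim q$. Given a kernel $K$, write $K_t(x)=t^{-d}K(x/t)$ and set

$$
\hat\theta_{pp}=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}K_h(X_i-X_j),\qquad
\hat\theta_{pq}=\frac1{n^2}\sum_{i,j=n+1}^{2n}K_h(X_i-Y_j).
$$

Define $\hat\theta_{qq}$ like $\hat\theta_{pp}$, using $Y_1,\dots,Y_n$. The estimator is $\hat D=\hat\theta_{pp}+\hat\theta_{qq}-2\hat\theta_{pq}$.

Its asymptotic variance is $\sigma^2=V(p,q)$, where

$$
V(f_1,f_2)=4\sum_{i,j=1}^2\Big[\int f_if_j^2-\Big(\int f_if_j\Big)^2\Big].
$$

We estimate it by $\hat\sigma^2=V(\hat p,\hat q)$, where $\hat p(x)=n^{-1}\sum_{i=2n+1}^{3n}K_b(x-X_i)$ and $\hat q$ is defined likewise. Finally, put

$$
S=\frac{\sqrt n(\hat D-D)}{\hat\sigma},\qquad \Delta_n=\sup_z|\mathbb P(S\le z)-\Phi(z)|,
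$$

where $\Phi$ is the standard normal distribution function. A higher-order kernel takes negative values, so $\hat\sigma^2\le0$ is possible. On that event $S$ may be defined arbitrarily.

## 4 Theoretical Properties

Write $\mathcal Ff(\omega)=\int e^{-i\omega\cdot x}f(x)\,dx$ for the Fourier transform.

**Definition.** The *Sobolev class* $H^s$ consists of the $f\in L_2$ with $\int(1+|\omega|^2)^s|\mathcal Ff|^2<\infty$. The *bounded variation class* $\mathcal W_1^\beta$ consists of the $f$ whose weak derivatives of orders $0,\dots,\beta$ are integrable.

We use the kernel and bandwidths of [10] throughout.

**Assumption.** For a fixed integer $\beta\ge1$:

1. **Kernel.** $K$ is bounded, even and supported in $(-1,1)^d$. It integrates to one, and its moments of orders $1,\dots,2\beta$ vanish.
2. **Bandwidths.** $h\asymp n^{-2/(4\beta+d)}$ and $b\asymp n^{-1/(2\beta+d)}$.

As in [10], constants may depend on the densities and the other fixed parameters, but not on $n$.

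**Theorem 1.** *Let $\max\{d/4,1/2\}<s\le\beta$ and $p,q\in H^s$. Then $\sigma>0$ and*

$$
\Delta_n\lesssim n^{-\gamma(s)},\qquad\text{where }\ \gamma(s)=\frac{4s}{4\beta+d}-\frac12 .
$$

When $\gamma(s)>0$, this gives asymptotic normality of $S$. It also shows that the coverage of the usual normal confidence interval is within $O(n^{-\gamma(s)})$ of its nominal level.

To compare with (1), let

$$
\kappa_1=\frac{7+\sqrt{129}}8\approx2.295,\qquad \kappa_2=\frac{\sqrt{17}-1}8\approx0.390 .
$$

Both numbers are irrational, so $\beta/d$ never equals either. For $\beta\le d/4$, inequality (1) holds trivially with $c_\star=1$.

**Corollary 2.**

*(a) If $p,q\in\mathcal W_1^\beta$ and $\beta>5d/4$, then $\Delta_n\lesssim n^{\frac{5d-4\beta}{8\beta+2d}+\epsilon}$ for every $\epsilon>0$. In particular, (1) holds when $\beta>\kappa_1d$.*

*(b) If $p,q\in H^\beta$ and $\beta>d/4$, then $\Delta_n\lesssim n^{\frac{d-4\beta}{8\beta+2d}}$. In particular, (1) holds when $\beta>\kappa_2d$.*

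The next theorem shows that these restrictions are necessary.

**Theorem 3.** *Let $\beta>d/4$ and $\max\{\beta-d/2,\ \beta/2+d/8\}\le s\le\beta$. For any kernel and bandwidths satisfying the Assumption, there are bounded $C^\infty$ densities $p,q\in H^s\cap\mathcal W_1^\beta$ such that*

$$
\Delta_n\gtrsim n^{-\gamma(s)}(\log n)^{-4}\quad\text{for infinitely many }n.
$$

*Consequently, (1) fails on $\mathcal W_1^\beta$ when $d/4<\beta<\kappa_1d$, and it fails on $H^\beta$ when $d/4<\beta<\kappa_2d$.*

For example, with $d=1$ and $\beta=2$, inequality (1) claims the exponent $1/5$ on $\mathcal W_1^2$, whereas the sharp exponent is $1/6$.

Two points in [10] account for the discrepancy. First, the error terms $\sqrt n\,h^{2\beta}$ and $(nh^d)^{-1/2}$ derived there have exponent $(d-4\beta)/(8\beta+2d)$, so the denominator $8\beta+d$ appears to be a misprint. Second, the bias bound $O(h^{2\beta})$ comes from a Taylor expansion of a convolution at the origin. The class $\mathcal W_1^\beta$ controls the top derivatives of that convolution only in $L_1$, which is not enough at a single point. The bias bound is valid on $H^\beta$.

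## 5 Proofs

Besides the inequalities of Hölder and Young and Plancherel's identity, we use two textbook results.

- **Berry–Esséen theorem** [7, Section XVI.5]. If $\xi_i$ are i.i.d. and centered with variance $\tau^2>0$, then
$$\sup_z\Big|\mathbb P\Big(n^{-1/2}\sum_{i\le n}\xi_i\le z\Big)-\Phi(z/\tau)\Big|\le \frac{3\,\mathbb E|\xi_1|^3}{\tau^3\sqrt n}.$$
- **Sobolev inequality** [2, Theorem 1.38]. For $u\in L_2(\mathbb R^d)$, we have $\|u\|_4^2\le C_d\int|\omega|^{d/2}|\mathcal Fu|^2$.

### 5.1 Proof of Theorem 1

We begin with the lemma that replaces the theory of $U$-statistics.

**Lemma 4.** *Let $(L_1,R_1)$ and $(L_2,R_2)$ be independent random pairs. Suppose that $\sup_z|\mathbb P(L_j\le z)-\Phi(z/\sigma_j)|\le\epsilon$ with $\sigma_j>0$ for $j=1,2$, and let $\sigma^2=\sigma_1^2+\sigma_2^2$. Then*

$$
\sup_z\big|\mathbb P(L_1+L_2+R_1+R_2\le z)-\Phi(z/\sigma)\big|\le6\epsilon+\frac{2\,\mathbb E|R_1|}{\sigma_2}+\frac{2\,\mathbb E|R_2|}{\sigma_1}.
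$$

*Proof.* Let $L=L_1+L_2$. Replacing the summands by Gaussians one at a time gives $|\mathbb P(L\le z)-\Phi(z/\sigma)|\le2\epsilon$. Adding $R_1+R_2$ can move $L$ across $z$ only if $|L-z|\le2|R_1|$ or $|L-z|\le2|R_2|$. Given $(L_1,R_1)$, the first event puts $L_2$ in a fixed interval of length $4|R_1|$. Its conditional probability is therefore at most $2\epsilon+4|R_1|/(\sqrt{2\pi}\,\sigma_2)$. The second event is symmetric. ∎

Now assume the hypotheses of Theorem 1. The Sobolev inequality gives $p,q\in L_4$. We need bounds on the smoothing error, the remainders and the variance estimate.

**Lemma 5.** *For $f,g\in\{p,q\}$ and $t>0$,*

$$
\|K_t*f-f\|_2\lesssim t^s,\qquad\|K_t*f-f\|_4\lesssim t^{s-d/4},\qquad|\langle K_t*f-f,\,g\rangle|\lesssim t^{2s}.
$$

*Proof.* By Taylor's theorem and the moment conditions,

$$
|\mathcal FK(\omega)-1|\lesssim\min\{1,|\omega|^{2\beta+1}\}. \tag{2}
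$$

Hence $|\mathcal F(K_t*f-f)|\lesssim|t\omega|^a|\mathcal Ff|$ for $0\le a\le2\beta+1$. Take $a=s$ in Plancherel's identity, $a=s-d/4$ in the Sobolev inequality, and $a=2s$ in Plancherel's identity followed by Cauchy–Schwarz. ∎

For $(f,g)$ equal to $(p,p)$, $(q,q)$ or $(p,q)$, let $U_{fg}$ be the average of

$$
r(x,y)=K_h(x-y)-g(x)-f(y)
$$

over the pairs of observations that appear in $\hat\theta_{fg}$.

**Lemma 6.** *For any bandwidth $h\lesssim1$, we have $n\operatorname{Var}U_{fg}\lesssim h^{2s-d/2}+(nh^d)^{-1}$.*

*Proof.* There are $\asymp n^2$ pairs, and we expand the variance as a sum of covariances. Disjoint pairs contribute zero.

There are $O(n^3)$ terms in which the two pairs share exactly one observation. Each such covariance is the variance of the conditional mean of $r$ given that observation. Up to an additive constant, this conditional mean is $K_h*g-g$ or $K_h*f-f$. In the first case its variance is at most

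$$
\int f\,(K_h*g-g)^2\le\|f\|_2\|K_h*g-g\|_4^2\lesssim h^{2s-d/2},
$$

and the second case is symmetric.

The remaining $O(n^2)$ covariances are at most $\mathbb Er^2\lesssim h^{-d}$. Here we use $\langle f,(K_h)^2*g\rangle\le h^{-d}\|K\|_2^2\|f\|_2\|g\|_2$ and $\int fg^2\le\|f\|_2\|g\|_4^2$. ∎

**Lemma 7.** $\mathbb E|\hat\sigma^2-\sigma^2|\lesssim b^s$.

*Proof.* Let $e=\|\hat p-p\|_2+\|\hat q-q\|_2$, and let $M$ be the largest $L_4$ norm among $p,q,\hat p,\hat q$. Each of these four functions $u$ has $\|u\|_1\le\|K\|_1$, and so $\|u\|_2^3\le\|u\|_1\|u\|_4^2\lesssim M^2$.

Pass from $V(p,q)$ to $V(\hat p,\hat q)$ by changing one factor at a time. Hölder's inequality with exponents $(2,4,4)$ for the cubic terms, and Cauchy–Schwarz for the quartic terms, give

$$
|\hat\sigma^2-\sigma^2|\lesssim eM^2 .
$$

By Cauchy–Schwarz it suffices to show that $\mathbb Ee^2\lesssim b^{2s}$ and $\mathbb EM^4\lesssim1$. The first bound follows from Lemma 5, since the integrated variance of $\hat p$ is at most $\|K\|_2^2/(nb^d)\asymp b^{2\beta}$.

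For the second, an average of $n$ i.i.d. copies of a centered variable $\zeta$ has fourth moment at most $3n^{-2}(\mathbb E\zeta^2)^2+n^{-3}\mathbb E\zeta^4$. Applying this at each $x$ and integrating,

$$
\mathbb E\|\hat p-K_b*p\|_4^4\lesssim \frac{\|(K_b)^2*p\|_2^2}{n^2}+\frac{\|(K_b)^4*p\|_1}{n^3}\lesssim(nb^d)^{-2}+(nb^d)^{-3}\lesssim1 .
$$

Also $\|K_b*p\|_4\le\|K\|_1\|p\|_4$. The same bounds hold for $q$. ∎

We now combine the lemmas in three steps.

**Linearization.** Let $L_1$ and $L_2$ be the centered versions of

$$
\frac2{\sqrt n}\sum_{i=1}^np(X_i)\qquad\text{and}\qquad\frac2{\sqrt n}\sum_{i=1}^n\big[q(Y_i)-q(X_{n+i})-p(Y_{n+i})\big].
$$

Let $R_1$ and $R_2$ be the centered versions of $\sqrt n\,U_{pp}$ and $\sqrt n\,(U_{qq}-2U_{pq})$. By the definition of $r$,

$$
T:=\sqrt n(\hat D-D)=L_1+L_2+R_1+R_2+\mu,\qquad\mu=\sqrt n(\mathbb E\hat D-D). \tag{3}
$$

The pairs $(L_1,R_1)$ and $(L_2,R_2)$ use disjoint observations. Since $\mathbb E\hat\theta_{fg}=\langle K_h*f,g\rangle$ and $\sqrt n\asymp h^{-\beta-d/4}$, Lemmas 5 and 6 give

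$$
|\mu|\lesssim\sqrt n\,h^{2s},\qquad\mathbb ER_j^2\lesssim h^{2s-d/2}. \tag{4}
$$

**Normal approximation.** The variances of $L_1$ and $L_2$ are $\sigma_1^2=4\operatorname{Var}p(X_1)$ and $\sigma_2^2=\sigma^2-\sigma_1^2\ge4\operatorname{Var}q(Y_1)$.

Both are positive. If $\operatorname{Var}p(X_1)=0$, then $p=c\mathbf 1_E$ almost everywhere for some set $E$ and some $c>0$. The function $m(y)=\|p(\cdot+y)-p\|_2^2=c\|p(\cdot+y)-p\|_1$ is then subadditive. By Plancherel it is $O(|y|^{2\min\{s,1\}})$, and $s>1/2$, so $m(y)\le k\,m(y/k)\to0$ as $k\to\infty$. Thus $p$ is translation invariant, which is impossible for a density. The same argument applies to $q$.

The summands of $L_1$ and $L_2$ have finite third moments because $p,q\in L_4$. By the Berry–Esséen theorem, Lemma 4 applies with $\epsilon\lesssim n^{-1/2}\lesssim h^{s-d/4}$. With (4), it gives

$$
\sup_z|\mathbb P(T\le z)-\Phi(z/\sigma)|\lesssim h^{s-d/4}+|\mu|\lesssim\sqrt n\,h^{2s}\asymp n^{-\gamma(s)}. \tag{5}
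$$

Here we used that $\Phi$ is Lipschitz, and that $\sqrt n\,h^{2s}\asymp h^{2s-\beta-d/4}$ with $s\le\beta$.

**Studentization.** The function $\Psi=\Phi-\frac12$ is odd, increasing, and concave on $[0,\infty)$. So for $t>0$ the value $\Psi(tz)$ lies between $\Psi(z)$ and $t\Psi(z)$, and

$$
|\Phi(tz)-\Phi(z)|\le|t-1|\le|t^2-1|. \tag{6}
$$

Condition on $\hat\sigma^2$, which is independent of $T$. If $\hat\sigma^2>0$, apply (5) at the point $z\hat\sigma$ and (6) with $t=\hat\sigma/\sigma$. If $\hat\sigma^2\le0$, the conditional error is at most $1\le|\hat\sigma^2/\sigma^2-1|$. Taking expectations and using Lemma 7,

$$
\Delta_n\lesssim n^{-\gamma(s)}+\mathbb E|\hat\sigma^2/\sigma^2-1|\lesssim n^{-\gamma(s)}+n^{-s/(2\beta+d)}.
$$

It remains to note that

$$
\frac s{2\beta+d}>\gamma(s)\qquad\text{for }0\le s\le\beta. \tag{7}
$$

Both sides are affine in $s$. The inequality is clear at $s=0$, and at $s=\beta$ it reads $\frac12-\frac d{4\beta+2d}>\frac12-\frac d{4\beta+d}$. This proves Theorem 1. ∎

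*Remark.* The appendix of [10] suggests estimating the integrals $\int f_if_j$ in $V$ by $U$-statistics $\hat\theta$, computed from the observations reserved for $\hat\sigma^2$. With either bandwidth $b$ or $h$, Lemmas 5 and 6 give $\mathbb E(\hat\theta-\theta)^2\lesssim b^{4s}+n^{-1}\lesssim b^{2s}$ for each such integral $\theta$. Hence $\mathbb E|\hat\theta^2-\theta^2|\lesssim b^s$, and Lemma 7 and all our results hold for this variant too.

### 5.2 Proof of Corollary 2

If $f\in\mathcal W_1^\beta$, then $|\mathcal Ff(\omega)|\lesssim(1+|\omega|)^{-\beta}$, so $f\in H^s$ for every $s<\beta-d/2$. Apply Theorem 1 with $s$ just below $\beta-d/2$ for (a), and with $s=\beta$ for (b). The rates follow from

$$
\gamma(\beta-d/2)=\frac{4\beta-5d}{8\beta+2d},\qquad\gamma(\beta)=\frac{4\beta-d}{8\beta+2d}.
$$

The second term of (1) is $n^{-\beta/(4\beta+2d)}$. Clearing denominators gives

$$
\begin{aligned}
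\gamma(\beta-d/2)>\tfrac\beta{4\beta+2d}&\iff4\beta^2-7\beta d-5d^2>0\iff\beta>\kappa_1d,\\
\gamma(\beta)>\tfrac\beta{4\beta+2d}&\iff4\beta^2+\beta d-d^2>0\iff\beta>\kappa_2d,
\end{aligned}\tag{8}
$$

which proves the claims about (1). ∎

## 6 Discussion

The Berry–Esséen bound for $\hat D$ follows from the i.i.d. theorem, a union bound and three moment or norm estimates. The worst-case exponent is set by the bias, and estimating the variance has a lower-order effect.

Lemma 4 uses nothing about kernels. It applies to any estimator that is a sum of two independent, asymptotically linear parts with nondegenerate linear terms. On $\mathcal W_1^\beta$, the loss in Corollary 2(a) arises because the bandwidth is tuned to $\beta$ derivatives in $L_2$, while the class guarantees only about $\beta-d/2$. We have kept the bandwidth of [10] and have not studied how much a different choice recovers.

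## References

[1] N. H. Anderson, P. Hall and D. M. Titterington. Two-sample test statistics for measuring discrepancies between two multivariate probability density functions using kernel-based density estimates. *J. Multivariate Anal.* 50, 1994.

[2] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.

[3] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

[4] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[5] L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13:581–599, 2007.

[6] E. Giné and R. Nickl. A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14:47–61, 2008.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

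[8] B.-Y. Jing, Y. Liu, S. Wang and W. Zhou. Optimal normal approximation for symmetric statistics. arXiv:2610.02724, 2026.

[9] M. Jirak. Optimal nonuniform Berry–Esseen bound with sharp weak dependence. arXiv:2612.00524, 2026.

[10] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman. On estimating $L_2^2$ divergence. *AISTATS*, PMLR 38:498–506, 2015. Our references are to the version arXiv:1410.8372.

[11] C. Liu, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656, 2026.

[12] L. Mattner. A convolution inequality, yielding a sharper Berry–Esseen theorem for summands Zolotarev-close to normal. *Theory Probab. Math. Statist.*, 2024.

## Appendix A: Proof of Theorem 3

The upper bounds do not depend on this appendix. We construct densities with large bias along a subsequence, and then show that the bias shifts the law of $S$.

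Write $\delta=\sqrt n\,h^{2s}\asymp n^{-\gamma(s)}$. The condition $s\ge\beta/2+d/8$ gives $\delta\lesssim1$. It also gives $s>\max\{d/4,1/2\}$, so the estimates of Section 5.1 apply.

**The densities.** Let $B(t;u)=\langle K_t*u-u,u\rangle$, so that $\mu=\sqrt n\,B(h;p-q)$. Fix a $C^\infty$ density $\psi$ supported in the unit ball. By (2),

$$
|B(t;\psi)|\lesssim\min\{1,t^{2\beta+1}\}.
$$

Since $|\langle K_t*\psi,\psi\rangle|\le t^{-d}\|K\|_\infty$, we can fix a large $\rho$ with $B(\rho;\psi)\ne0$.

Write $h_n$ for the bandwidth at sample size $n$, and put $t_0=1$. Choose $n_1<n_2<\cdots$ so that $h_{n_k}\le1$ and

$$
t_k:=h_{n_k}/\rho\le\min\{4^{-k},\,t_{k-1}^{4\beta+2}\}.
$$

For $k\ge1$ define

$$
a_k=k^{-2}t_k^{2s-\beta},\qquad N_k=\big\lceil t_k^{2\beta-2s-d}\big\rceil,\qquad g_k(x)=a_k\sum_{l=1}^{N_k}\psi\Big(\frac{x-x_{kl}}{t_k}\Big).
$$

The centers $x_{kl}$ are at distance more than $2+\sqrt d$ from one another and from the origin. The range of $s$ ensures that $a_k\le1$ and $N_k\le2t_k^{2\beta-2s-d}$. Thus $\lambda:=\sum_k\int g_k\le2\sum_k t_k^\beta\le2/3$, and

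$$
q=\psi,\qquad p=(1-\lambda)\psi+\sum_{k\ge1}g_k
$$

are bounded $C^\infty$ densities.

For $|\alpha|\le\beta$, scaling gives

$$
\|\partial^\alpha g_k\|_1\lesssim k^{-2}t_k^{\beta-|\alpha|},\qquad\|\partial^\alpha g_k\|_2\lesssim k^{-2}t_k^{s-|\alpha|}.
$$

The first bound shows that $p\in\mathcal W_1^\beta$. The second, with Hölder's inequality on the Fourier side, gives $\|g_k\|_{H^s}\lesssim\|g_k\|_2^{1-s/\beta}\|g_k\|_{H^\beta}^{s/\beta}\lesssim k^{-2}$. Hence $p\in H^s$.

**The bias.** For $h\le1$, distinct bumps are too far apart to interact through $K_h$. Therefore

$$
B(h;p-q)=\sum_{j\ge0}w_jB(h/t_j;\psi),
$$

where $w_0=\lambda^2$ and $w_j=N_ja_j^2t_j^d\asymp j^{-4}t_j^{2s}$ for $j\ge1$.

At $h=\rho t_k$, the term $j=k$ has absolute value $\asymp k^{-4}t_k^{2s}$. The earlier terms total $O((t_k/t_{k-1})^{2\beta+1})=O(t_k^{2\beta+1/2})$. The later terms total $O(t_{k+1}^{2s})=O(t_k^{4s})$. Both are $o(k^{-4}t_k^{2s})$ because $t_k\le4^{-k}$, and the same inequality gives $k\lesssim\log n_k$. So along $n=n_k$, for large $k$,

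$$
|\mu|\asymp k^{-4}\delta\gtrsim\delta(\log n)^{-4},\qquad\text{and}\qquad\mu\to0. \tag{9}
$$

**From the bias to $\Delta_n$.** In the notation of (3), let $L=L_1+L_2$ and $R=R_1+R_2$, and write $\varphi=\Phi'$. Integration by parts gives $|\mathbb E\Phi(S)-\frac12|\le\Delta_n$, and likewise $|\mathbb E\Phi(L/\sigma)-\frac12|\lesssim n^{-1/2}\lesssim b^s$. By (6) and Lemma 7, $\mathbb E|\Phi(S)-\Phi(T/\sigma)|\lesssim b^s$. Expanding $\Phi(T/\sigma)$ about $L/\sigma$ and using (4), we get

$$
\mathbb E\Phi(S)-\tfrac12=\frac\mu\sigma\,\mathbb E\varphi(L/\sigma)+\frac1\sigma\,\mathbb E[R\,\varphi(L/\sigma)]+O\big(\mu^2+h^{2s-d/2}+b^s\big). \tag{10}
$$

We claim that the middle term is $O(b^s)$. Take any pair $(Z,Z')$ appearing in some $U_{fg}$, and let $r_0=r(Z,Z')-\mathbb Er(Z,Z')$. Write $L/\sigma=W+A+A'$, where $A$ and $A'$ are the contributions of $Z$ and $Z'$, and $W$ is independent of $(Z,Z')$. The densities are bounded, so $|A|,|A'|\lesssim n^{-1/2}$ and

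$$
\varphi(L/\sigma)=\varphi(W)+(A+A')\varphi'(W)+O(1/n).
$$

Multiply by $r_0$ and take expectations.

- The first term vanishes by independence.
- The second is $O(n^{-1/2}h^s)$, because $\mathbb E\big|\mathbb E[r_0\mid Z]\big|\le2\|f\|_2\|K_h*g-g\|_2\lesssim h^s$, and similarly for $Z'$.
- The third is $O(1/n)$, because $\mathbb E|r_0|\le2(\|K\|_1+2)\|f\|_2\|g\|_2$.

Averaging over pairs and multiplying by $\sqrt n$ gives $|\mathbb E[R\varphi(L/\sigma)]|\lesssim h^s+n^{-1/2}\lesssim b^s$, as claimed.

By the central limit theorem, $\mathbb E\varphi(L/\sigma)\to\int\varphi^2>0$. The ratio $h^{2s-d/2}/\delta\asymp h^{\beta-d/4}$ decays like a power of $n$, and by (7) so does $b^s/\delta$. Thus (9) and (10) give

$$
\Delta_n\gtrsim|\mu|\gtrsim n^{-\gamma(s)}(\log n)^{-4}\qquad\text{for }n=n_k\text{ and }k\text{ large}.
$$

**Failure of (1).** Since $\beta>d/4$, we always have $\gamma(s)\le\gamma(\beta)<\frac{4\beta-d}{8\beta+d}$. The example therefore violates (1) whenever $\gamma(s)<\frac\beta{4\beta+2d}$. By (8), the following choices achieve this.

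- On $\mathcal W_1^\beta$ with $d/4<\beta\le5d/4$, take $s=\beta/2+d/8$, for which $\gamma(s)=0$.
- On $\mathcal W_1^\beta$ with $5d/4<\beta<\kappa_1d$, take $s=\beta-d/2$.
- On $H^\beta$ with $d/4<\beta<\kappa_2d$, take $s=\beta$. ∎
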